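# How much can non-negativity constraints improve inference in mixture cure additive hazards models? – sharp lower bounds under partly interval censoring

Claude

*Autonomous unpublished manuscript*

## Abstract

An additive hazards model is only defined when every individual has a non-negative hazard. Where these constraints are active the Fisher information can be infinite, so the root-$n$ rate of Li and Ma (2024) for the mixture cure version of the model need not be optimal. This paper determines how far that rate can be improved, assuming bounded covariates, bounded follow-up and non-informative censoring.

Let there be $d$ hazard coefficients. Suppose that the covariates are time-fixed, or that all subjects are seen only at visits, whose mean number is finite. Then, whatever the baseline hazard, no valid test or confidence interval beats the root-$n$ rate outside a set of coefficients of Hausdorff dimension at most $d-1/2$. The rate $n^{-\rho}$, $1/2<\rho\le1$, is confined to dimension at most $d-3/2+1/(2\rho)$. For general partly interval-censored designs the last bound becomes $d-2+1/\rho$. Outside a set of arbitrarily small measure, $K$ visits then multiply the effective sample size by at most order $\log K$, and exact monitoring by at most order $\log n$. For $d\ge2$, explicit designs and confidence intervals with finite-sample coverage show that all these bounds are sharp.

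## 1 Introduction

In studies of cancer recurrence, some patients are cured, and the others may pass through periods of almost no risk. The additive hazards (AH) model of Aalen (1989) and Lin and Ying (1994) describes covariate effects as hazard differences, and such periods put it on the boundary of its parameter space. Likelihood methods that respect this boundary were developed by Li and Ma (2019) and Lu et al. (2022). Stoltenberg (2020) studied a linear hazard with a cured fraction.

Li and Ma (2024) treat a cured fraction, time-varying covariates and partly interval censoring together. They maximize a penalized likelihood while keeping the baseline hazard and each individual hazard non-negative. With a fixed number of basis functions, they state a root-$n$ normal limit whose covariance matrix is singular along the active constraints. When two active constraints share a baseline value, their difference is a contrast of regression coefficients alone, and it receives variance zero. This suggests that the constraints might deliver a better rate than root-$n$.

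Existing theory does not decide the matter, for two reasons. Firstly, information bounds for AH models contain reciprocals of the individual hazards and are derived for positive hazards; see, for example, Hjort and Stoltenberg (2026). Secondly, boundary theory examines a given point of a given model. The rate may stay at $n^{-1/2}$ (Self and Liang, 1987). It becomes $(n\log n)^{-1/2}$ when a density vanishes linearly (Woodroofe, 1972), and other powers occur at other singularities (Ibragimov and Has'minskii, 1981). Bochkina and Green (2014) obtain the rate $n^{-1}$ in linear Poisson models with zero means. None of this says how many coefficient vectors can admit a fast rate when the baseline is free to make constraints active at every time.

This paper answers that question by bounds that hold for all bounded covariate distributions. The table summarizes them. For $d\ge2$ each entry is attained by some design.

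| Design | Best rate at almost every coefficient | Dimension of the set where root-$n$ is beaten | Dimension of the set with rate $n^{-\rho+o(1)}$ |
|---|---|---|---|
| Time-fixed covariates, or visits only with finite mean number | $n^{-1/2}$ | $d-\frac12$ | $d-\frac32+\frac1{2\rho}$ |
| General | $(n\log n)^{-1/2}$ | $d$ | $d-2+\frac1\rho$ |

We also interpolate between the rows. With $K$ visits and a proportion $p$ of exactly monitored subjects, the largest effective sample size at typical coefficients has order $n\{\log(K\wedge n)+p\log n\}$. The exceptional sets differ from the superefficiency sets of Le Cam (1953): they are determined by the design, and the short intervals available on them keep their coverage over the whole model.

Several ingredients are classical. We reduce testing to the Hellinger distance, as in Donoho and Liu (1991). Lemma 3.2 is a multiscale version, for convex functions, of an inequality of Glaeser (1963). The covering argument for $d-2+1/\rho$ corresponds to the bound of Buczolich and Seuret (2017) on Hölder singularities of convex functions. Corollary 5.4 uses the type of Cantor construction that shows Sard's theorem to be sharp (Federer, 1969, Section 3.4). To our knowledge, the statistical bounds, the dimensions in the first row and the logarithmic law for visits are new.

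Section 2 gives the model and the measure of precision. Section 3 studies the geometry of the constraints, Section 4 states the lower bounds and Section 5 shows that they are sharp. Section 6 concludes. The proofs are in the Supplementary Materials at the end.

## 2 Model and detection radius

A subject is susceptible ($U=1$) with probability $\pi(z)=e^{z^\top\gamma}/(1+e^{z^\top\gamma})$. A cured subject has event time $T=\infty$, and a susceptible subject has hazard
$$
h(t\mid x)=h_0(t)+\beta^\top x(t),\qquad 0\le t\le\tau<\infty. \tag{1}
$$
The vector $x(t)\in\mathbb R^d$ stacks the time-fixed and time-varying covariates. We write $|\cdot|$ for the $\ell_1$ norm.

Let $\mathcal S$ be the union of $[0,\tau]\times\{0\}$ and the support of $(t,x(t))$, where $t$ is uniform on $[0,\tau]$ and independent of $x$. The lowest baseline that the constraints allow at a coefficient vector $b$ is
$$
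\sigma_t(b)=\max\{-b^\top x:(t,x)\in\mathcal S\}. \tag{2}
$$
A bounded measurable $h_0$ is *admissible* for $b$ if $h_0(t)\ge\sigma_t(b)$ for almost every $t$. For continuous $h_0$, this says exactly that the baseline and almost all individual hazards are non-negative almost everywhere.

We make the following assumptions.

* **A1.** The $n$ subjects are independent and identically distributed. The process $x$ is jointly measurable and $\max_j|x_j(t)|\le1$.
* **A2.** The observation scheme is independent of $(U,T)$ given the covariates. With probability $p$ a subject is *monitored*, so that $T$ is seen exactly up to a right censoring time at most $\tau$. Otherwise the event status is seen at finitely many visits $0<V_1<\dots<V_J\le\tau$. We put $V_0=0$, put $J=0$ for monitored subjects, and take $K\in[2,\infty]$ with $\mathbb EJ\le K$.
* **A3.** The vector $\beta$ lies in a bounded open set $\mathcal B$, $\gamma$ lies in a compact set, and $h_0$ is admissible for $\beta$.

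The *design* is the joint law of the covariates and the scheme. We treat the design as known, and each covariate path and scheme as observed. This can only strengthen a lower bound.

Call $b\in\mathcal B$ *detectable from* $\beta$ if some test rejects with probability at most $0.05$ at every parameter value with coefficients $b$, and with probability above $1/2$ at some parameter value with coefficients $\beta$. The *detection radius* is
$$
r_n(\beta)=\inf\{|b-\beta|: b\text{ is detectable from }\beta\}.
$$
It allows the most favourable direction, baseline and cure probabilities.

A confidence interval is *honest* if its coverage is at least $0.95$ at every parameter value. Consider an honest interval for $a^\top\beta$, where $\max_j|a_j|=1$, and let $r$ be smaller than both $r_n(\beta)$ and the distance from $\beta$ to $\partial\mathcal B$. Choose $b$ with $|b-\beta|=a^\top(b-\beta)=r$. Since $b$ is not detectable, the interval contains both $a^\top\beta$ and $a^\top b$ with probability at least $0.45$. Its length is then at least $r$, whatever the true baseline. Lower bounds on $r_n$ therefore apply to every contrast.

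We study the sets
$$
\mathcal E_*=\Big\{\beta:\liminf_{n\to\infty}\sqrt n\,r_n(\beta)=0\Big\},\qquad
\mathcal E_\rho=\Big\{\beta:\limsup_{n\to\infty}\frac{\log\{1/r_n(\beta)\}}{\log n}\ge\rho\Big\},
$$
and write $\dim$ for Hausdorff dimension.

## 3 Geometry of the constraints

In Sections 3 and 4 and their proofs, $c$ and $C$ are positive constants depending only on $d$, $\tau$ and $\mathcal B$. The letters $r$ and $\varepsilon$ range over $\{1,\frac12,\frac14,\dots\}$.

### 3.1 A feasible change of the coefficients

When constraints are active, changing $\beta$ alone may leave the model. We therefore move the baseline together with its lower limit:
$$
h_0^b(t)=h_0(t)+\sigma_t(b)-\sigma_t(\beta).
$$
This baseline is admissible for $b$. Put
$$
g_t(b)=\sigma_t(b)+b^\top x(t),\qquad f_k(b)=\int_{V_{k-1}}^{V_k}g_t(b)\,dt,\qquad \Sigma(b)=\int_0^\tau\sigma_t(b)\,dt .
$$
Each $\sigma_t$ is convex and $1$-Lipschitz on $\mathbb R^d$. Almost surely, for almost every $t$, the function $g_t$ is non-negative, convex and $2$-Lipschitz.

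**Lemma 3.1.** *Assume A1–A3. The squared Hellinger distance $\int(\sqrt{dP}-\sqrt{dQ})^2$ between the laws of one subject at $(\beta,\gamma,h_0)$ and $(b,\gamma,h_0^b)$ is at most*
$$
\mathcal H(\beta,b)=\mathbb E\Big[1_{\{\text{monitored}\}}\int_0^\tau\big\{\sqrt{g_t(b)}-\sqrt{g_t(\beta)}\big\}^2dt+\sum_{k=1}^J\big\{\sqrt{f_k(b)}-\sqrt{f_k(\beta)}\big\}^2\Big].
$$
*If $b$ is detectable from $\beta$, then $n\mathcal H(\beta,b)>1/5$. With time-fixed covariates, both statements also hold when $\mathcal H$ is computed as if every subject had a single visit at $\tau$.*

Proof: See Section S1.

### 3.2 Square roots of convex functions

For a convex function $f\ge0$ on $\mathbb R^d$, define
$$
D_rf(\beta)=\sum_{j=1}^d\{f(\beta+re_j)+f(\beta-re_j)-2f(\beta)\},
$$
$$
\omega_r=\max_{|v|\le r}f(\beta+v)-f(\beta),\qquad a_r(f,\beta)=\omega_r\,1\{\omega_r>2f(\beta)\}.
$$
The next lemma shows that $\sqrt f$ can be steep only if $f$ bends sharply nearby.

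**Lemma 3.2.** *Let $f\ge0$ be convex and $\ell$-Lipschitz. Then $a_r(f,\beta)\le2D_rf(\beta)$, and for $|b-\beta|\le\varepsilon$,*
$$
\big\{\sqrt{f(b)}-\sqrt{f(\beta)}\big\}^2\le\varepsilon^2\Big\{2\ell+4\sum_{\varepsilon\le r\le1}r^{-2}a_r(f,\beta)\Big\}.
$$

Proof: See Section S1.

The term $b^\top x(t)$ is linear in $b$, so the bending of all individual hazards is controlled by the single function $\Sigma$. Put $m_r=r^{-2}D_r\Sigma$, and fix a cube $\mathcal Q=[-R,R)^d\supset\mathcal B$ with $R$ an integer.

**Lemma 3.3.** *Assume A1–A3. There are non-negative functions $M_r\ge m_r$ and $\nu_r$ on $\mathcal Q$, constant on dyadic cubes of side $r$, such that*
$$
\int_{\mathcal Q}M_r\le C,\qquad \int_{\mathcal Q}\nu_r\le CKr\log(2/r), \tag{3}
$$
*and, for $|b-\beta|\le\varepsilon$,*
$$
\mathcal H(\beta,b)\le C\varepsilon^2\Big[1+\sum_{\varepsilon\le r\le1}\Big(p\,m_r(\beta)+\min\big\{m_r(\beta),\,Kr+M_r(\beta)\nu_r(\beta)\big\}\Big)\Big]. \tag{4}
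$$
*When $K=\infty$ the minimum is read as $m_r(\beta)$.*

Proof: See Section S1.

The product $M_r\nu_r$ is the source of the codimension $1/2$. Visit data give a gain only when the constraint bends sharply and, at the same coefficient, many subjects lie close to it.

## 4 Asymptotic lower bounds

**Theorem 4.1.** *Suppose that A1–A3 hold, and let $1/2<\rho\le1$.*

1. *If the covariates are time-fixed, or if $p=0$ and $K<\infty$, then*
$$
\dim\mathcal E_*\le d-\frac12,\qquad \dim\mathcal E_\rho\le d-\frac32+\frac1{2\rho}.
$$
2. *For every design, $r_n(\beta)\ge1/(10\tau n)$ for all $\beta$, and*
$$
\dim\mathcal E_\rho\le d-2+\frac1\rho .
$$

Proof: See Section S2.

Theorem 4.1 leaves room for logarithmic gains on large sets. The next result limits them. It holds for finite samples, so it also applies when $p$ and $K$ are chosen according to $n$. Define
$$
N_n=n\{\log(K\wedge n)+p\log n\}.
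$$

**Theorem 4.2.** *Suppose that A1–A3 hold, and let $0<\eta<1$. For each design there is a set of Lebesgue measure at most $\eta$ such that, for every $\beta\in\mathcal B$ outside it and every $n\ge2$,*
$$
r_n(\beta)\ge c\,\eta\,N_n^{-1/2}.
$$
*With time-fixed covariates, $N_n$ may be replaced by $n$.*

Proof: See Section S2.

Smoothness assumptions on the baseline do not affect these bounds. The function $t\mapsto\sigma_t(b)$ is bounded and upper semicontinuous, so every admissible baseline is an $L^1$ limit of polynomials lying strictly above it. By (S1) below, the corresponding laws converge in total variation. Hence $r_n$ is unchanged if only these polynomial baselines are allowed.

Both theorems also hold when $h_0$ is known to be constant on fixed bins, as with the indicator basis of Li and Ma (2024). One replaces $\sigma_t$ by its essential supremum over the bin containing $t$. The result is still convex and $1$-Lipschitz, and the proofs are unchanged.

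Finally, some quantities never gain. The parameter $(1+u)(\beta,h_0)$ is admissible for small $u>0$. By (S1), its squared Hellinger distance from $(\beta,h_0)$ is at most $\frac14u^2\,\mathbb E\int_0^\tau h(t\mid x)\,dt$. Thus no honest interval for a non-zero contrast has length $o_P(n^{-1/2})$. For this reason the examples below concern a ratio of coefficients.

## 5 Sharpness results

Let $d\ge2$, $\kappa=\beta_1/\beta_2$ and
$$
\mathcal B=\{\beta:\ 0<\kappa<1,\ 1<\beta_2<2,\ 0<\beta_j<1\text{ for }j\ge3\}.
$$
The incidence model has only an intercept, so $\pi$ is an unknown constant with a known lower bound $\pi_*>0$.

We describe the designs for $d=2$. For larger $d$, append independent time-fixed Bernoulli$(1/2)$ covariates and use only the subjects for whom they all vanish. This leaves $\sigma_t$ unchanged on $\mathcal B$ and changes the sample size by a constant factor.

Let $\phi:[0,1]\to[0,1]$ be continuous and non-decreasing, and let $\xi$ be uniform on $(0,1)$. For $q>1$, say that $\phi$ is *$q$-flat* at $a\in(0,1)$ if $|\phi(s)-\phi(a)|\le|s-a|^q$ for all $s$ near $a$.

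### 5.1 A dose–response design

In Design I the covariates are time-fixed,
$$
x=\Big(-\xi,\ \int_0^\xi\phi\Big)^\top,
$$
and each subject has one visit, at $\tau=1$.

**Theorem 5.1.** *In Design I there is an honest interval for $\kappa$ with the following property. If $\phi$ is $q$-flat at $a$, $\kappa=\phi(a)$, and $h_0$ is the constant $\sigma_t(\beta)$, then its length is $O_P(n^{-q/(q+2)}\log n)$. The interval does not depend on $a$ or $q$.*

Proof: See Section S3.

For example, $\phi(s)=\frac12+(s-\frac12)^3$ gives a quartic dose–response curve. At $\kappa=1/2$, current status data then yield an honest interval of length $O_P(n^{-3/5}\log n)$.

### 5.2 A treatment-switching design

In Design II, $\tau=2$ and subjects are assigned with equal probabilities to four recorded arms. In arm $k\in\{0,1,2\}$ we set $x\equiv(0,k/2)^\top$. In the last arm,
$$
x(t)=(1,-\phi(\xi))^\top\big\{1_{(\xi,1]}(t)-1_{(1,1+\xi]}(t)\big\}.
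$$
The paths are piecewise constant, as Li and Ma (2024) require, with at most three jumps. From (2),
$$
\sigma_t(\beta)=\begin{cases}\beta_2\{\phi(t)-\kappa\}_+,&0\le t<1,\\ \beta_2\{\kappa-\phi(t-1)\}_+,&1<t\le2.\end{cases} \tag{5}
$$

**Theorem 5.2.** *In Design II with all subjects monitored up to time $2$, there is an honest interval for $\kappa$ with the following property. If $\phi$ is $q$-flat at $a$, $\kappa=\phi(a)$, and $h_0$ vanishes outside $[a,1+a]$, as (5) does, then its length is $O_P(n^{-q/(q+1)})$. The interval does not depend on $a$ or $q$.*

**Theorem 5.3.** *Take Design II with $\phi(s)=s$. Independently of everything else, let each subject be monitored up to time $2$ with probability $p$, and otherwise be seen at the multiples of $2/K$. Here $p\in[0,1]$ and $K\in\{16,32,64,\dots\}$ may depend on $n$. There is an honest interval for $\kappa$ whose length is $O_P(N_n^{-1/2})$ whenever $1/4<\kappa<3/4$ and $h_0$ is given by (5).*

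Proofs: See Section S3.

Neither interval uses the outcomes in the last arm. That arm contributes only the requirement that its hazards be non-negative, so all the information these intervals use about $\beta_1$ comes through the constraints.

Theorem 5.3 matches Theorem 4.2, up to constants, on an open set of coefficients. The next result matches Theorem 4.1.

**Corollary 5.4.** *Let $d\ge2$. There is one function $\phi$ such that, for all $\rho\in(1/2,1]$,*

1. *Design I has $\dim\mathcal E_*=d-\frac12$ and $\dim\mathcal E_\rho=d-\frac32+\frac1{2\rho}$;*
2. *Design II with all subjects monitored up to time $2$ has $\dim\mathcal E_\rho=d-2+\frac1\rho$.*

Proof: See Section S3.

## 6 Conclusion

Active non-negativity constraints can improve the root-$n$ rate in the mixture cure AH model, and under A1–A3 we have found the extent of the improvement. With time-fixed covariates, as in the melanoma analysis of Li and Ma (2024), it is confined to coefficients in a set of codimension at least $1/2$. A gain on a set of positive measure requires time-varying covariates, together with exact event times or an unbounded mean number of visits. Even then it is only logarithmic.

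The results concern rates rather than constants. The attaining intervals use knowledge of the design, and we have not shown that a penalized likelihood estimator with a growing number of knots reaches the same rates.

## References

Aalen, O. O. (1989). A linear regression model for the analysis of life times. *Statistics in Medicine* 8, 907–925.

Bochkina, N. A. and Green, P. J. (2014). The Bernstein–von Mises theorem and nonregular models. *Annals of Statistics* 42, 1850–1878.

Buczolich, Z. and Seuret, S. (2017). Multifractal properties of typical convex functions. arXiv:1704.02816.

Donoho, D. L. and Liu, R. C. (1991). Geometrizing rates of convergence, II. *Annals of Statistics* 19, 633–667.

Falconer, K. (2003). *Fractal Geometry*, 2nd ed. Wiley.

Federer, H. (1969). *Geometric Measure Theory*. Springer.

Glaeser, G. (1963). Racine carrée d'une fonction différentiable. *Annales de l'Institut Fourier* 13, 203–210.

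Hjort, N. L. and Stoltenberg, E. A. (2026). The partly parametric and partly nonparametric additive risk model. arXiv:2603.02723.

Ibragimov, I. A. and Has'minskii, R. Z. (1981). *Statistical Estimation: Asymptotic Theory*. Springer.

Le Cam, L. (1953). On some asymptotic properties of maximum likelihood estimates and related Bayes' estimates. *University of California Publications in Statistics* 1, 277–330.

Li, J. and Ma, J. (2019). Maximum penalized likelihood estimation of additive hazards models with partly interval censoring. *Computational Statistics & Data Analysis* 137, 170–180.

Li, J. and Ma, J. (2024). Mixture cure semiparametric additive hazard models under partly interval censoring – a penalized likelihood approach. arXiv:2401.01234.

Lin, D. Y. and Ying, Z. (1994). Semiparametric analysis of the additive risk model. *Biometrika* 81, 61–71.

Lu, C., Goeman, J. and Putter, H. (2022). Maximum likelihood estimation in the additive hazards model. *Biometrics*, doi:10.1111/biom.13764.

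Schneider, R. (2014). *Convex Bodies: The Brunn–Minkowski Theory*, 2nd ed. Cambridge University Press.

Self, S. G. and Liang, K.-Y. (1987). Asymptotic properties of maximum likelihood estimators and likelihood ratio tests under nonstandard conditions. *Journal of the American Statistical Association* 82, 605–610.

Stoltenberg, E. A. (2020). The standard cure model with a linear hazard. arXiv:2011.12858.

Woodroofe, M. (1972). Maximum likelihood estimation of a translation parameter of a truncated distribution. *Annals of Mathematical Statistics* 43, 113–122.

## Supplementary Materials

### S1 Proofs for Section 3

**Proof of Lemma 3.1.** The covariates, the scheme and $U$ have the same joint law under both parameter values. Revealing $U$ can only increase the Hellinger distance, and a cured subject then contributes nothing. It therefore suffices to bound the conditional distance for a susceptible subject.

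Let $h,\tilde h$ be hazards with integrals $H,\tilde H$. Under exact follow-up on $[0,\tau]$, the Hellinger affinity is
$$
\int_0^\tau\sqrt{h\tilde h}\,e^{-(H+\tilde H)/2}+e^{-\{H(\tau)+\tilde H(\tau)\}/2}=1-\frac12\int_0^\tau\big(\sqrt h-\sqrt{\tilde h}\big)^2e^{-(H+\tilde H)/2}.
$$
Every scheme is a coarsening of exact follow-up, so its squared Hellinger distance is at most
$$
\int_0^\tau\big(\sqrt h-\sqrt{\tilde h}\big)^2dt. \tag{S1}
$$
The law of visit data depends only on the integrals of the hazard between visits. For such data, we may replace each hazard by its averages over $(V_{k-1},V_k]$, and by zero after $V_J$, before applying (S1).

Our two hazards are $s(t)+g_t(\beta)$ and $s(t)+g_t(b)$, where $s(t)=h_0(t)-\sigma_t(\beta)\ge0$. Since $|\sqrt{s+u}-\sqrt{s+v}|\le|\sqrt u-\sqrt v|$, the common term $s$, or its integral, may be dropped. This gives $\mathcal H$. With time-fixed covariates, $g_t=g$ does not depend on $t$. Then (S1) is at most $\{\sqrt{\tau g(b)}-\sqrt{\tau g(\beta)}\}^2$, which is the single-visit expression.

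The total variation distance between the two $n$-fold product laws is at most $\sqrt{n\mathcal H}$. Detectability requires this distance to exceed $0.45$ for some $(\gamma,h_0)$, and $0.45^2>1/5$. ∎

**Proof of Lemma 3.2.** The maximum defining $\omega_r$ is attained at some vertex $\pm re_j$ of the $\ell_1$ ball. Every term of $D_rf$ is non-negative, and $f\ge0$ at the opposite vertex. Hence $D_rf(\beta)\ge\omega_r-f(\beta)$, which proves the first claim.

By convexity, $\omega_r/r$ is non-decreasing in $r$. Also $f(\beta)-f(\beta+v)\le f(\beta-v)-f(\beta)$, so $|f(b)-f(\beta)|\le\omega_\varepsilon$. The quantity $\Delta=\{\sqrt{f(b)}-\sqrt{f(\beta)}\}^2$ therefore satisfies
$$
\Delta\le\omega_\varepsilon,\qquad f(\beta)\Delta\le\omega_\varepsilon^2.
$$
We may assume $\omega_\varepsilon>0$. Let $r\in[\varepsilon,1]$ be the smallest dyadic number with $\omega_r>2f(\beta)$.

* If $r=\varepsilon$, then $\Delta\le\varepsilon^2r^{-2}\omega_r$.
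* If $r>\varepsilon$, then $0<\omega_{r/2}\le2f(\beta)$. Hence $\Delta\le(2\varepsilon/r)^2\omega_{r/2}^2/f(\beta)\le8\varepsilon^2r^{-2}\omega_{r/2}\le4\varepsilon^2r^{-2}\omega_r$.
* If there is no such $r$, then $\Delta\le\varepsilon^2\omega_1^2/f(\beta)\le2\varepsilon^2\omega_1\le2\ell\varepsilon^2$. ∎

**Proof of Lemma 3.3.** On a dyadic cube of side $r$, let $M_r$ be the supremum of $m_r$. Let $\nu_r$ be the expected number of $k\le J$ for which $a_r(f_k,\cdot)>r^3$ somewhere on the cube.

*Inequality (4).* Apply Lemma 3.2 to each $g_t$ and $f_k$. For each subject the Lipschitz constants integrate or sum to at most $2\tau$. Since $D_rg_t=D_r\sigma_t\ge0$,
$$
\int_0^\tau a_r(g_t,\beta)\,dt\le2D_r\Sigma(\beta),\qquad \sum_ka_r(f_k,\beta)\le2D_r\Sigma(\beta).
$$
These give the term $p\,m_r$ and the first entry of the minimum. Separating the indices with $a_r(f_k,\beta)\le r^3$ gives the second entry:
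$$
r^{-2}\,\mathbb E\sum_ka_r(f_k,\beta)\le Kr+2M_r(\beta)\nu_r(\beta).
$$

*The integral of $M_r$.* Let $o$ be the centre of a cube and put $r'=(d+1)r$. Subtract from $\Sigma$ a supporting affine function at $o$. The result $u$ is convex, with $u\ge0$ and $u(o)=0$. For $\beta$ in the cube,
$$
D_r\Sigma(\beta)=D_ru(\beta)\le2d\max_{|v|\le r'}u(o+v)\le2d\,D_{r'}\Sigma(o),
$$
because the maximum is attained at a vertex.

Sum the $j$th term of $D_{r'}\Sigma(o)$ over a row of cubes in direction $e_j$. The sum telescopes to at most $2(d+1)$ first differences of $\Sigma$, each of size at most $\tau r'$. There are $(2R/r)^{d-1}$ rows in each direction. Hence $\int M_r\le Cr^{d}\,r^{-2}\,r\,r^{1-d}=C$.

*The integral of $\nu_r$.* Suppose that $a_r(f_k,\beta)>r^3$, and choose a power of two $y\in[\omega_r/2,\omega_r)$. Then
$$
f_k(\beta)<y<\max_{|v|\le r}f_k(\beta+v).
$$
So the cube containing $\beta$ lies within distance $r'$ of the boundary of the convex set $\{f_k\le y\}$. As $r^3/2<y<2\tau r$, there are at most $C\log(2/r)$ possible values of $y$.

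For any convex set, the points of $\mathcal Q$ within distance $r'$ of its boundary have volume at most $Cr$. This standard fact follows, after intersecting the set with a large ball, from the monotonicity of surface area of convex bodies under inclusion (Schneider, 2014). The cubes counted for one index $k$ thus have total volume at most $Cr\log(2/r)$. Sum over $k$ and take expectations. ∎

### S2 Proofs for Section 4

By the last statement of Lemma 3.1, a design with time-fixed covariates may be treated as one with $p=0$ and $K=2$. When $0<|b-\beta|\le1$, we apply (4) with the dyadic $\varepsilon$ satisfying $|b-\beta|\le\varepsilon<2|b-\beta|$.

**Proof of Theorem 4.1.** The inequality $(\sqrt u-\sqrt v)^2\le|u-v|$ gives $\mathcal H\le2\tau|b-\beta|$. Lemma 3.1 then gives $r_n\ge1/(10\tau n)$.

For $0<s<1$, define
$$
\mathcal N_s=\{\beta:M_r(\beta)>r^{-s}\text{ for infinitely many }r\},
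$$
$$
\mathcal N_s'=\{\beta:\nu_r(\beta)>r^{1-s}\text{ for infinitely many }r\}.
$$
By (3) and Markov's inequality, the two conditions hold on at most $Cr^{s-d}$ and $CKr^{s-d}\log(2/r)$ cubes of side $r$, respectively. For any $r_0$, these cubes with $r\le r_0$ cover the corresponding set. For $t>d-s$, the series $\sum_r r^{t+s-d}\log(2/r)$ converges. Hence $\dim\mathcal N_s\le d-s$, and also $\dim\mathcal N_s'\le d-s$ if $K<\infty$.

Below, $C'$ and $c'$ may depend on $\beta$, $s$ and the design.

*Part 2.* If $\beta\notin\mathcal N_s$, then (4) gives $\mathcal H\le C'\varepsilon^{2-s}$, and so $r_n(\beta)\ge c'n^{-1/(2-s)}$. Thus $\mathcal E_\rho\subset\mathcal N_s$ whenever $s<2-1/\rho$. Let $s$ increase to $2-1/\rho$.

*Part 1.* Now $p=0$ and $K<\infty$. If $\beta\notin\mathcal N_s\cup\mathcal N_s'$, then
$$
\mathcal H\le C'\varepsilon^2\sum_{\varepsilon\le r\le1}r^{1-2s}.
$$
For $s<1/2$ the sum is bounded, so $r_n(\beta)\ge c'n^{-1/2}$ and $\beta\notin\mathcal E_*$. Letting $s$ increase to $1/2$ gives $\dim\mathcal E_*\le d-1/2$.

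For $s>1/2$ we obtain $r_n(\beta)\ge c'n^{-1/(3-2s)}$. Thus $\beta\notin\mathcal E_\rho$ whenever $s<3/2-1/(2\rho)$. Let $s$ increase to this value. ∎

**Proof of Theorem 4.2.** Put $m^*=\sup_rm_r$. On a line parallel to $e_j$, the second derivative of $\Sigma$ is a positive measure $\mu$ of mass at most $2\tau$. The $j$th term of $D_r\Sigma(\beta)$ equals
$$
\int(r-|y-\beta_j|)_+\,d\mu(y)\le r\,\mu[\beta_j-r,\beta_j+r].
$$
By the one-dimensional Hardy–Littlewood maximal inequality and Fubini's theorem, the set $\{\beta\in\mathcal Q:m^*>\lambda\}$ has measure at most $C/\lambda$.

Put $W=\sum_{r\le K^{-2}}M_r\nu_r$, which is zero if $K=\infty$. In this sum $K\le r^{-1/2}$, so (3) and the Cauchy–Schwarz inequality give
$$
\int_{\mathcal Q}W^{1/2}\le\sum_{r\le K^{-2}}\Big(\int M_r\int\nu_r\Big)^{1/2}\le C\sum_r r^{1/4}\{\log(2/r)\}^{1/2}\le C.
$$
Outside a set of measure at most $\eta$, we therefore have $m^*\le C/\eta$ and $W\le C/\eta^2$.

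The sum of the minima in (4) is at most $m^*\log_2(2/\varepsilon)$. Splitting it at $r=K^{-2}$ shows that it is also at most $m^*(1+2\log_2K)+1+W$. Hence, outside the exceptional set,
$$
\mathcal H\le C\eta^{-2}\varepsilon^2\big[p\log(2/\varepsilon)+\min\{\log K,\log(2/\varepsilon)\}\big].
$$
If $b$ is detectable and $|b-\beta|\le1$, then $\varepsilon\ge1/(10\tau n)$, so $\log(2/\varepsilon)\le C\log n$. Lemma 3.1 gives $1/5<C\eta^{-2}|b-\beta|^2N_n$, as required. The case $|b-\beta|>1$ is immediate because $N_n\ge1$. ∎

### S3 Proofs for Section 5

Whenever there are too few subjects for a construction below, we return the interval $(0,1)$.

**Proof of Theorem 5.1.** Given $\xi=s$, the event probability is $\pi\{1-e^{-\Lambda(s)}\}$, where
$$
\Lambda(s)=\int_0^1h_0+\beta_2\int_0^s(\phi-\kappa).
$$
At every parameter value, $\Lambda$ is convex and non-negative on $[0,1]$.

Consider the dyadic intervals $I\subset[0,1]$ of length $|I|\ge2/n$. There are at most $n$ of them. Let $u_I$ be the midpoint of $I$, let $X_I$ count the events among subjects with $\xi\in I$, and put $\mu_I=\mathbb EX_I$.

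Since $\beta_2>1$, the tangent at $u_I$ shows that $\Lambda(s)\ge|\phi(u_I)-\kappa|\,|s-u_I|$ on one half of $I$. Using $1-e^{-y}\ge y/2$ on $[0,1]$, we get
$$
\mu_I\ge n\pi_*|\phi(u_I)-\kappa|\,|I|^2/16.
$$
Put $\ell_n=8\log(20n)$. The Chernoff bound $P(X_I\le\mu_I/2)\le e^{-\mu_I/8}$ implies $P(\mu_I>2X_I+\ell_n)\le1/(20n)$. With probability at least $0.95$, all the intervals
$$
\phi(u_I)\pm\frac{16(2X_I+\ell_n)}{n\pi_*|I|^2}
$$
therefore contain $\kappa$. We report the shortest, which is honest.

At the stated parameter value, $\Lambda(s)=\beta_2\int_a^s(\phi-\kappa)\le2|s-a|^{q+1}$ near $a$. A dyadic $I\ni a$ with $|I|\asymp n^{-1/(q+2)}$ has $\mu_I=O(1)$. Its interval has length $O_P(n^{-q/(q+2)}\log n)$. ∎

**Notation for Design II.** Put $G(t)=\pi\exp(-\int_0^th_0)$. In arm $k\le2$, the probability of an event by time $t$ is $F_k(t)=\pi-G(t)e^{-k\beta_2t/2}$. Hence $F_0'=Gh_0$, and
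$$
e^{-\beta_2}=\frac{F_2(2)-F_1(2)}{F_1(2)-F_0(2)},\qquad G(t)=\frac{F_1(2)-F_0(2)}{1-e^{-\beta_2}}+F_0(2)-F_0(t). \tag{S2}
$$

**Proof of Theorem 5.2.** Let $T^-$ and $T^+$ be the minimum and maximum of the set consisting of $1$ and the observed event times in arm $0$. Since $F_0$ is continuous and the arm has probability $1/4$, each of the inequalities
$$
F_0(T^-)\le20/n,\qquad F_0(2)-F_0(T^+)\le20/n
$$
fails with probability at most $e^{-5}<0.01$.

Let $X_k$ be the number of events in arm $k$, and put $\widehat G=4(X_1-X_0)/n-40/\sqrt n$. By Chebyshev's inequality, $\widehat G\le F_1(2)-F_0(2)\le G(2)$ with probability at least $0.99$.

Report the interval of all $y\in(0,1)$ such that
$$
\widehat G\int_0^{T^-}(\phi-y)_+\le\frac{20}n,\qquad \widehat G\int_{T^+-1}^1(y-\phi)_+\le\frac{20}n.
$$
We have $F_0'(t)\ge G(2)\sigma_t(\beta)$ and $\beta_2>1$. By (5), the interval contains $\kappa$ with probability at least $0.97$.

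At the stated parameter value, $T^-\ge a$ and $T^+\le1+a$ almost surely, and $\widehat G$ has a positive limit in probability. Let $y=\kappa-\Delta$ with $\Delta>0$. By flatness, $\phi-y\ge\Delta/2$ on $[a-c'\Delta^{1/q},a]$, for a constant $c'>0$. The first integral is then at least $c'\Delta^{1+1/q}/2$. The second integral obeys the same bound when $y=\kappa+\Delta$. Every point of the interval therefore lies within $O_P(n^{-q/(q+1)})$ of $\kappa$. ∎

**Proof of Theorem 5.3.** Suppose that the event status of $2m$ subjects is known at all multiples of a dyadic number $\delta$, where $m^{-1/2}\le\delta\le1/8$. Put $L=\log_2(1/\delta)-2$. We construct an honest interval of length $O_P\{(mL)^{-1/2}\}$, for any sequence of such $\delta$.

This suffices for the theorem. If $p\log n\le\log(K\wedge n)$, use all subjects and the smallest dyadic $\delta\ge\max(2/K,m^{-1/2})$. Otherwise $np\ge n/\log n$ for large $n$, and we use only the monitored subjects, conditionally on their number, with $\delta\asymp m^{-1/2}$. In both cases $mL\asymp N_n$ with probability tending to one.

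*Step 1: an inequality for $\kappa$.* Split the subjects into two halves. In the first half, let $\hat a$ be the first grid point by which an event has occurred in arm $0$, truncated above at $3/4$. Let $I_1,\dots,I_L$ be consecutive intervals starting at $\hat a$, with lengths $|I_j|=2^{j-1}\delta$ and midpoints $t_j$. They lie in $[0,1]$.

The constraint $h_0(t)\ge\beta_2(t-\kappa)$ gives, at every parameter value,
$$
\kappa\ge\frac1L\sum_jt_j-\lambda,\qquad \lambda=\frac1L\sum_j\frac1{\beta_2|I_j|}\int_{I_j}h_0. \tag{S3}
$$

*Step 2: an upper confidence limit for $\lambda$.* For $I_j=(s,t]$, write $F_0(I_j)=F_0(t)-F_0(s)$. Since $\int_{I_j}h_0=\log\{G(s)/G(t)\}$,
$$
\frac1{\beta_2}\int_{I_j}h_0=c_jF_0(I_j),\qquad \frac1{c_j}=\beta_2\int_0^1G(s)^uG(t)^{1-u}\,du.
$$
From the first half, the Dvoretzky–Kiefer–Wolfowitz inequality gives simultaneous $99\%$ bands of width $O(m^{-1/2})$ for $F_0,F_1,F_2$ on the grid. Let $\hat c_j$ be the supremum of $c_j$ over the parameter values compatible with these bands, or zero if there are none. If some $\hat c_j$ is infinite, put $\hat\lambda=\infty$. Otherwise, for each subject in the second half put
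$$
Y=\frac4L\sum_j\frac{\hat c_j}{|I_j|}\,1\{\text{arm }0,\ T\in I_j\},
$$
and let $y^*$ be the largest possible value of $Y$.

Expectations below are conditional on the first half, and bars denote averages over the second. When the bands cover, $\mathbb EY\ge\lambda$. By Chebyshev's inequality, with probability at least $0.995$,
$$
\mathbb EY\le\overline Y+20\sqrt{\mathbb EY^2/m},\qquad \mathbb EY^2\le\overline{Y^2}+20y^*\sqrt{\mathbb EY^2/m}.
$$
The second inequality implies $(\mathbb EY^2)^{1/2}\le(\overline{Y^2})^{1/2}+20y^*/\sqrt m$. Hence
$$
\hat\lambda=\overline Y+20\big(\overline{Y^2}/m\big)^{1/2}+400y^*/m
$$
is at least $\lambda$ with probability at least $0.985$. By (S3), $L^{-1}\sum_jt_j-\hat\lambda$ is a $98.5\%$ lower confidence limit for $\kappa$ at every parameter value.

*Step 3: accuracy.* At the stated parameter value, $\hat a\ge\kappa$ almost surely, so equality holds in (S3). As $F_0(\kappa+y)\asymp y^2$ for small $y>0$ and $\delta\ge m^{-1/2}$, we have $\hat a-\kappa=O_P(\delta)$. Therefore
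$$
\max_j|I_j|^{-2}F_0(I_j)\le\max_j|I_j|^{-2}\int_{I_j}h_0=O_P(1),\qquad\lambda=O_P(1/L).
$$
The formulas (S2) are smooth near the true values, and $G\ge G(2)>0$. Thus $\hat c_j\le c_j\{1+O_P(m^{-1/2})\}$ uniformly in $j$, and the $c_j$ are bounded. It follows that
$$
\mathbb EY\le\lambda+O_P(m^{-1/2}L^{-1}),\qquad \mathbb EY^2=O_P(1/L),\qquad y^*=O_P\{1/(L\delta)\}.
$$
Chebyshev's and Markov's inequalities now give $(\hat\lambda-\lambda)_+=O_P\{(mL)^{-1/2}\}$.

*Step 4: the upper limit.* Start from the last grid point preceding the last event in arm $0$ of the first half, truncated below at $5/4$. Lay the intervals out to the left, so that they lie in $[1,2]$. The constraint $h_0(t)\ge\beta_2(1+\kappa-t)$ gives $\kappa\le L^{-1}\sum_j(t_j-1)+\lambda$.

At the stated parameter value, the starting point lies at or below $1+\kappa$ and within $O_P(\delta)$ of it, and equality holds. Steps 2 and 3 then apply unchanged. The resulting two-sided interval has coverage at least $0.97$ and length $O_P\{(mL)^{-1/2}\}$. ∎

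**Proof of Corollary 5.4.** *Construction of $\phi$.* Form a Cantor set in $[0,1]$ by removing, at stage $k\ge1$, a central open gap of length $2^{-k}(k+1)^{-2}$ from each of the $2^{k-1}$ remaining intervals. This is possible because the total length removed is less than one.

Let $A_j$ be the affine copy of this set spanning $B_j=[4^{-j},2\cdot4^{-j}]$, for $j\ge1$. Enumerate the rationals above one as $q_1,q_2,\dots$, and put
$$
\phi(s)=\int_0^s\sum_j1_{B_j}(u)\operatorname{dist}(u,A_j)^{q_j-1}\,du.
$$
This function is continuous and non-decreasing, with values in $(0,1)$ for $s>0$. It is $q_j$-flat at every point of $A_j$. It is constant on $[1/2,1]$, so it is $q$-flat at $3/4$ for every $q$.

Across each gap of $A_j$ of stage at most $k$, $\phi$ increases by at least $c'\{2^{-k}(k+1)^{-2}\}^{q_j}$, where $c'>0$ depends on $j$. Give each stage-$k$ piece of $A_j$ mass $2^{-k}$, and let $\mu$ be the image of this measure under $\phi$. An interval shorter than the stated increase meets the image of at most one stage-$k$ piece. Hence $\mu(I)=O(|I|^t)$ for every $t<1/q_j$. The mass distribution principle (Falconer, 2003, Chapter 4) gives $\dim\phi(A_j)\ge1/q_j$.

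The set $\{\beta\in\mathcal B:\kappa\in\phi(A_j)\}$ is bi-Lipschitz equivalent to the product of $\phi(A_j)$ and a $(d-1)$-dimensional box. Its dimension is therefore at least $d-1+1/q_j$.

*From intervals to detection.* Suppose that an honest interval for $\kappa$ has length $O_P(\epsilon_n)$, with $\epsilon_n\to0$, at a parameter value with coefficients $\beta$. Reject $b$ when $b_1/b_2$ is outside the interval. This test has level $0.05$. Its power exceeds $1/2$ for $b=\beta+C'\epsilon_ne_1$ when $C'$ and $n$ are large. Hence $r_n(\beta)=O(\epsilon_n)$.

By Theorems 5.1 and 5.2, we obtain $\dim\mathcal E_\rho\ge d-1+1/q_j$ whenever $q_j/(q_j+2)\ge\rho$ in Design I, and whenever $q_j/(q_j+1)\ge\rho$ in Design II.

For $\rho<1$, let $q_j$ decrease to $2\rho/(1-\rho)$ and to $\rho/(1-\rho)$, respectively. This gives the two claimed dimensions as lower bounds. For $\rho=1$, the slice $\kappa=\phi(3/4)$ lies in $\mathcal E_1$ and has dimension $d-1$. Finally, $\mathcal E_*\supset\mathcal E_\rho$ for every $\rho>1/2$, so $\dim\mathcal E_*\ge d-1/2$ in Design I. Theorem 4.1 supplies the reverse inequalities. ∎
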